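# Stochastic Complexity for Tree Models Beyond the Constant Term

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the coding regret of strings $x^n$ with respect to a tree model, over the set of all strings. The minimax regret was known up to $o(1)$ (Takeuchi & Barron 2014). For every context tree and finite alphabet we determine the next term, a positive multiple of $n^{-1/2}$ given by the Fisher area of the boundary of the parameter space. The remainder is $O(n^{-1}\log^2 n)$, and this order is attained by binary Markov chains. We also construct a Bayes mixture whose worst case regret is within $O(n^{-1}\log^2 n)$ of the exact minimax value.**

## I. Introduction

We consider data compression, gambling and prediction under logarithmic loss, when the target class is a tree model [19]. Such a model assigns one distribution of the next letter to each leaf of a context tree, and it underlies the Context Tree Weighting method [21], [7]. Its Stochastic Complexity (SC) is the codelength of the normalized maximum likelihood (NML) [12], [11], that is, the best codelength in hindsight plus the minimax regret $r_n$.

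Let $d$ be the dimension of the model and $V$ the volume of its parameter space in the Fisher metric. The formula

$$r_n=\frac d2\log\frac n{2\pi}+\log V+o(1)\tag{1}$$

holds over all strings for memoryless sources [14], [22] and for Markov chains [5], [18]. A tree model is in general a curved exponential family [17]. Takeuchi and Barron [15] obtained (1) for tree models by giving a small prior weight to a larger Markov model. Their work [16] treats general smooth families to the same precision.

Finer expansions are known for independent data. Szpankowski [14] gave one for the multinomial model, and Dowty [4] treated i.i.d. exponential families. Mourtada [9] expressed the regret of convex Gaussian location models by intrinsic volumes, which include the surface area. Tree models have a further difficulty. Near the boundary, where the next term arises, the source can mix arbitrarily slowly and contexts can be arbitrarily rare.

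We prove that, for every tree model,

$$r_n=\frac d2\log\frac n{2\pi}+\log V+\frac{\sqrt{2\pi}\,A}{3V\sqrt n}+O\Big(\frac{\log^2n}{n}\Big),\tag{2}$$

where $A>0$ is the Fisher area of the boundary. We also give a Bayes mixture whose worst case regret satisfies (2) (Theorem 2 in Section VI). This sharpens both the value and the strategy in the main theorem of [15]. To our knowledge it is new even for Markov chains. The order of the remainder in (2) cannot be reduced in general (Theorem 3).

The proof starts from an exact comparison with the Krichevsky–Trofimov mixture [8]. Its main new ingredient is that the fluctuations of a tree source are controlled by its *second* rarest transition, uniformly over the parameter space.

## II. Preliminaries

Let $\mathcal X=\{0,\dots,D\}$ with $D\ge1$, and let $\lambda$ be the null string. A context tree $T$ is a finite nonempty set of words which is closed under taking postfixes. Its contexts are the elements of $\partial T=\{av:a\in\mathcal X,\ v\in T\}\setminus T$. Each word $v\notin T$ has exactly one postfix $c(v)$ in $\partial T$, and each word in $T\cup\partial T$ is a postfix of some context. Put $k=\max_{s\in\partial T}|s|$ and $d=D|\partial T|$. We call the elements $e=sx$ of $\mathcal E=\partial T\times\mathcal X$ *transitions*.

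The parameter $u$ of the tree model $S(T)$ consists of the probabilities $u_{sx}=u_{x|s}$. It ranges over a product of simplices $\mathcal U$, with interior $\mathcal U^\circ$. Each simplex carries Lebesgue measure in all but one of its coordinates, and a one-point simplex has mass one.

Fix any initial string $x_{-k+1}^0$. Let $\tau_{sx}$ count the letters $x$ of $x^n$ generated at context $s$, and let $\tau_s=\sum_x\tau_{sx}$. Then $p(x^n|u)=\prod_eu_e^{\tau_e}$, and $E_u$ denotes expectation under this law. With $\hat p(x^n)=\max_up(x^n|u)$, Shtarkov's identity [12] is

$$r_n\overset{\rm def}=\min_q\max_{x^n}\log\frac{\hat p(x^n)}{q(x^n)}=\log\sum_{x^n}\hat p(x^n).\tag{3}$$

Logarithms are natural, $0^0=1$, and $n\ge2$. The constants $C$ and those in $O(\cdot)$ depend only on $D$ and $T$.

We call the words in $\Sigma=\mathcal X^k$ *states* and those in $\mathcal X^{k+1}$ *edges*. An edge leads from its prefix of length $k$ to its postfix of length $k$. The model $S(T)$ is embedded in the class $\bar S=\{\bar p(\cdot|w)\}$ of $k$th order Markov chains. Let $P$ be the transition matrix on $\Sigma$ defined by $u$, $\bar\mu$ its stationary distribution, and $\mu_s=\sum_{c(\sigma)=s}\bar\mu_\sigma$.

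The Fisher metric is $\sum_{s,x}\mu_s\,du_{x|s}^2/u_{x|s}$. Its volume density is $|J|^{1/2}=\Pi\rho$, where

$$\Pi(u)=\prod_{s\in\partial T}\mu_s^{D/2},\qquad\rho(u)=\prod_{e\in\mathcal E}u_e^{-1/2}.$$

For $e=sx$, let $\mathcal F_e$ be the face of $\mathcal U$ on which $u_e$ is the only zero coordinate, and let $\rho_e(u)=\prod_{e'\ne e}u_{e'}^{-1/2}$. The volume and the boundary area are

$$V=\int_{\mathcal U}\Pi\rho\,du,\qquad A=\sum_eA_e,\qquad A_{sx}=\int_{\mathcal F_{sx}}\Pi\,\mu_s^{-1/2}\rho_{sx}\,du.\tag{4}$$

*Lemma 1:* On $\mathcal U^\circ\cup\mathcal F_{sx}$, the distribution $\bar\mu$ is unique and continuous in $u$, and $\mu_s>0$. Moreover $0<A<\infty$.

*Proof:* Take $y\ne x$. The state $y^k$ is accessible from every state. This gives uniqueness, and uniqueness gives continuity. Now try to generate the word $s$ from $y^k$. Either this succeeds with positive probability, or it is blocked at context $s$. In both cases $\mu_s>0$.

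Since $\Pi\mu_s^{-1/2}\le1$, the area is finite. Finally, let $|s|=k$ and let $x$ be the first letter of $s$. Then $sx$ does not occur in $y^k\sigma$ for any state $\sigma$. Hence $\Pi>0$ on this face. ∎

For $u\in\mathcal U^\circ$ define the stationary counts $\nu_{sx}=n\mu_su_{x|s}$, and let

$$\nu=\text{the second smallest of the numbers }\nu_e\ (e\in\mathcal E),$$

counted with multiplicity. Note that $\nu\le n\mu_s\le n$ for every $s$.

Next we express $\hat p$ as an integral. Define

$$h(j)=\frac{\sqrt{2\pi}\,j^je^{-j}}{\Gamma(j+\frac12)},\qquad G(j)=\frac{\Gamma(j+\frac{D+1}2)}{\Gamma(j+\frac12)\,h(j)},\qquad\Phi(x^n)=n^{-d/2}\prod_sG(\tau_s)\prod_eh(\tau_e).$$

The Dirichlet integral, applied at each context, gives

$$\hat p(x^n)=\Big(\frac n{2\pi}\Big)^{d/2}\int p(x^n|u)\,\Phi(x^n)\,\rho(u)\,du.\tag{5}$$

*Lemma 2:* There is a finite positive measure $H$ on $(0,1]$ with $H(\{1\})=1$ and $h(j)=\int z^jH(dz)$ for all $j\ge0$. Further,

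$$(j-C)_+^{D/2}\le G(j)\le(j+D)^{D/2},\tag{6}$$

and the function $\psi(y)=\int_{z<1}e^{-y(1-z)}H(dz)$ satisfies

$$\psi(y)+y|\psi'(y)|\le\frac C{1+y},\qquad\int_0^\infty\frac{\psi(y)}{\sqrt y}\,dy=\frac{\sqrt{2\pi}}3.\tag{7}$$

*Proof:* Binet's first formula and the duplication formula for $\Gamma$ [20, Ch. XII] give

$$\log h(j)=\int_0^\infty e^{-jt}\,\omega(dt),\qquad\omega(dt)=\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)\frac{dt}t.$$

The measure $\omega$ is positive and finite, so this extends to $j=0$ by continuity. Take for $H$ the image of $\sum_{i\ge0}\omega^{*i}/i!$ under $t\mapsto e^{-t}$. In particular $1\le h\le h(0)=\sqrt2$.

The upper bound in (6) follows from $h\ge1$ and $(\log\Gamma)'(t)\le\log t$. Stirling's formula gives $G(j)=j^{D/2}(1+O(1/j))$, and hence the lower bound. It also gives $h(j)=1+1/(24j)+O(j^{-2})$.

Since $\psi(y)=\sum_je^{-y}y^j(h(j)-1)/j!$, we get $\psi(y)\le C/(1+y)$. Also $y|\psi'(y)|\le\psi(y/2)$, because $te^{-t}\le e^{-t/2}$. The integral in (7) equals

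$$\sum_j(h(j)-1)\frac{\Gamma(j+\frac12)}{j!}=\lim_{z\uparrow1}\Big(\sqrt{2\pi}\sum_j\frac{j^je^{-j}}{j!}z^j-\sqrt{\frac\pi{1-z}}\Big).$$

The last series is $(2(1-z))^{-1/2}+1/3+o(1)$, by the expansion of the Lambert function at its branch point [3], [14]. ∎

## III. Flows and Cuts for Tree Models

The following notion lets us treat stationary and empirical counts together. Throughout this section $u\in\mathcal U^\circ$. For a function $f\ge0$ on the edges and a set $Q\subset\Sigma$, let $f^+(Q)$ and $f^-(Q)$ be the sums of $f$ over the edges leaving and entering $Q$. Put $f_\sigma=\sum_xf(\sigma x)$.

*Definition 1 ($Z$-flow):* Let $Z\ge1$. We call $f$ a $Z$-flow if $|f^+(Q)-f^-(Q)|\le1$ for every $Q$, and every edge satisfies

$$f(\sigma x)\le2u_{x|c(\sigma)}f_\sigma+Z,\qquad u_{x|c(\sigma)}f_\sigma\le2f(\sigma x)+Z.\tag{8}$$

*Example 1:* For any $N>0$, the *stationary flow of mass $N$*, given by $f(\sigma x)=N\bar\mu_\sigma u_{x|c(\sigma)}$, is a $1$-flow.

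Write $a\preceq b$ if $a\le CZ^Cb$, and write $a\approx b$ if $a\preceq b\preceq a$. For a word $v$ with $|v|\le k+1$, define

$$F(v)=1+\text{the sum of $f$ over the edges with postfix }v.$$

Let $|v|\le k$. The sum of $f_\sigma$ over the states with postfix $v$ differs from $F(v)-1$ by at most one. With (8), this gives

$$F(v)\approx\max_aF(av)\approx\max_xF(vx),\tag{9}$$

$$F(vx)\approx1+u_{x|c(v)}F(v)\qquad\text{if }v\notin T.\tag{10}$$

The next lemma says that a bottleneck requires two rare transitions. Its proof uses Rauzy graphs and extension graphs, a device from combinatorics on words [2].

*Lemma 3:* Let $f$ be a $Z$-flow, $\emptyset\ne Q\subsetneq\Sigma$, and $\kappa=2+f^+(Q)$. Then at least one of the following holds.

(a) $F(\sigma)\preceq\kappa$ for all $\sigma\in Q$, or for all $\sigma\notin Q$.

(b) $F(e)\preceq\kappa$ for two distinct transitions $e$.

*Proof:* For $v\notin T$ with $|v|<k$, let $a_v$ maximize $F(av)$ over $a$. Since $c(a_vv)=c(v)$, (9) and (10) give $F(vx)\preceq F(a_vvx)$ for every $x$. Let $Y=CZ^C\ge2$ be a factor valid in this inequality and in (9).

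By the pigeonhole principle, there is $\theta=Y^i\kappa$ with $0\le i\le C$ such that no value of $F$ lies in $(\theta,Y\theta]$. Call $v$ *heavy* if $F(v)>\theta$, and *light* otherwise. The gap has three consequences:

- Subwords of heavy words are heavy.
- A heavy word of length at most $k$ has a heavy extension on each side.
- If $v\notin T$, $|v|<k$ and $vx$ is heavy, then $a_vvx$ is heavy.

Since $\theta\preceq\kappa$, we may suppose that at most one transition is light, and that both $Q$ and its complement contain a heavy state. We derive a contradiction.

Let $\mathcal H_j$ be the undirected graph on the heavy words of length $j$, in which each heavy word of length $j+1$ joins its prefix to its postfix. The graph $\mathcal H_0$ has the single vertex $\lambda$. Suppose that $\mathcal H_j$ is connected and $j<k$. The vertices of $\mathcal H_{j+1}$ are the edges of $\mathcal H_j$. Thus $\mathcal H_{j+1}$ is connected provided that, for each heavy $v$ of length $j$, all heavy words of the forms $av$ and $vx$ lie in one component.

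If $v\notin T$, then $a_vv$ is adjacent to every heavy $vx$, and each heavy $av$ is adjacent to some heavy $vx$. So the condition holds.

If $v\in T$, choose for each $a$ a context $s_a$ with postfix $av$. These contexts are distinct, and $F(avx)\ge F(s_ax)$. Hence at most one of the words $avx$ is light. A complete bipartite graph with $D+1\ge2$ vertices on each side stays connected when one edge is removed. So the condition holds again.

Therefore $\mathcal H_k$ is connected, and some heavy edge joins $Q$ to its complement. But every edge between these sets has $F\le\kappa\le\theta$, a contradiction. ∎

Next we show that two rare transitions have little weight under the Fisher volume. Put $\tilde u_e=u_e+1/n$ and

$$B_n(u)=\sum_{\{e,e'\}}(\tilde u_e\tilde u_{e'})^{-1/2},$$

where the sum is over unordered pairs of distinct transitions. We have

$$\int B_n\,\rho\,du=O(\log^2n).\tag{11}$$

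To see this, split each simplex according to its largest coordinate, integrate over the other coordinates, and use $\int_0^1(t(t+1/n))^{-1/2}dt=O(\log n)$.

*Lemma 4:* If $f$ is a $Z$-flow of total mass at most $2n$, then for all transitions $e\ne e'$,

$$W\overset{\rm def}=n\prod_s\Big(\frac{F(s)}n\Big)^{D/2}\preceq B_n(u)\sqrt{F(e)F(e')}.$$

*Proof:* All values of $F$ are at most $3n$. So (10) implies

$$\tilde u_{sx}F(s)\preceq F(sx).\tag{12}$$

Let $s$ and $s'$ be the contexts of $e$ and $e'$. If $s\ne s'$ or $D\ge2$, then $W\preceq\sqrt{F(s)F(s')}$, and (12) completes the proof.

It remains to treat $D=1$, $e=s0$, $e'=s1$. We claim that some transition $ty$ with $t\ne s$ satisfies

$$\tilde u_{ty}\prod_{s''\ne s}\frac{F(s'')}n\preceq\frac{F(s)}n.\tag{13}$$

This suffices. Indeed, (13) gives $W^2\preceq F(s)^2/\tilde u_{ty}$, while (12) gives $F(s)^2\min_x\tilde u_{sx}\preceq F(s0)F(s1)$.

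To prove (13), write $s=av$ with $v=v_1\cdots v_m\in T$. Let $t'$ be a context with postfix $\bar av$, where $\bar a=1-a$. If $v=a^m$, including the case $m=0$, then $s$ is a postfix of $t'a$. Hence $F(s)\ge F(t'a)\succeq\tilde u_{t'a}F(t')$, which gives (13).

Otherwise, take the largest $j<m$ with $v_1\cdots v_j\in T$. Put $v'=av_1\cdots v_j$, $y=v_{j+1}$ and

$$\zeta=\prod_{j<i<m}u_{v_{i+1}|c(v_1\cdots v_i)}.$$

For $j<i<m$, the words $v_1\cdots v_i$ and $av_1\cdots v_i$ have the same context. Iterating (10), we obtain $F(s)\succeq1+F(v'y)\zeta$ and $F(v)\preceq1+n\zeta$. Therefore $F(s)\succeq F(v'y)F(v)/n$.

Now $v'\in T\cup\partial T$ and $|v'|\le|v|$. Also $v'\ne v$, since equality would force $v=a^m$. It follows that some context $t$ has postfix $v'$ but not postfix $v$. If $v'$ is not a postfix of $v$, any context with postfix $v'$ will do. If it is, then $v'\in T$, and we take a context with postfix $bv'$, where $bv'$ is not a postfix of $v$.

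The contexts $s,t,t'$ are distinct, and

$$F(s)\succeq F(ty)F(t')/n\succeq\tilde u_{ty}F(t)F(t')/n.$$

This gives (13). ∎

For the stationary flow of mass $n$, Lemma 4 yields

$$n\Pi(u)\le CB_n(u)\sqrt{(1+\nu_e)(1+\nu_{e'})}\qquad(e\ne e').\tag{14}$$

We also need a version for individual strings. For an edge $\sigma x$ and $b\in\{1/2,1,2\}$, multiply the probability of $x$ at the single state $\sigma$ by $b$, and renormalize at that state. This turns $u$ into a chain in $\bar S$. Let $\tilde p(x^n|u)$ be the uniform mixture of these chains over all $\sigma x$ and $b$.

*Lemma 5:* For every $u\in\mathcal U^\circ$ and every $x^n$,

$$p(x^n|u)\,\Phi(x^n)\le C(1+\nu)\frac{B_n(u)}n\,\tilde p(x^n|u).$$

*Proof:* Let $\bar\tau$ count the edges traversed by $x_{-k+1}^n$, and let $Z\ge1$ be the least number for which $\bar\tau$ is a $Z$-flow. The likelihood ratio of the chain indexed by $(\sigma x,b)$ to $p(\cdot|u)$ is at least

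$$\exp\big(\bar\tau(\sigma x)\log b-(b-1)u_{x|c(\sigma)}\bar\tau_\sigma\big).$$

If $Z>1$, one of the inequalities (8) is an equality. Since $1/2\le\log2\le1$, the corresponding ratio, with $b=2$ or $b=1/2$, is at least $e^{Z/2}$. Using $b=1$ when $Z=1$, we get $e^{Z/2}p\le C\tilde p$ in all cases. Hence it suffices to show $n\Phi\preceq(1+\nu)B_n$.

Let $f_0$ be the stationary flow of mass $n$. Then $f=f_0+\bar\tau$ is a $Z$-flow of mass $2n$. Let $F_0$ and $F$ be the associated functions. We have $\tau_s+D\preceq F(s)$. By (6) and Lemma 4, it is enough to find two transitions with $F(e)\preceq1+\nu$. They exist if

$$F(\sigma)\preceq F_0(\sigma)\quad\text{for all states }\sigma,\tag{15}$$

because then (10) gives $F(e)\preceq F_0(e)=1+\nu_e$ for all $e$.

Let $Y\ge2$ be a number to be fixed below. Choose $\theta=3|\Sigma|Y^i$ with $0\le i\le|\Sigma|$ so that no ratio $F(\sigma)/F_0(\sigma)$ lies in $(\theta,Y\theta]$. Let $Q$ be the set of states with ratio at most $\theta$. It contains the most probable state $\sigma^*$, since $F_0(\sigma^*)\ge n/|\Sigma|$. Put $\kappa=2+f^+(Q)$ and $\kappa_0=f_0^+(Q)=f_0^-(Q)$.

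By (10), an edge $\sigma x$ leaving $Q$ satisfies $F(\sigma x)\preceq\theta(2+f_0(\sigma x))$. An edge $\sigma x$ entering $Q$ satisfies

$$Y\theta f_0(\sigma x)\le u_{x|c(\sigma)}F(\sigma)\preceq F(\sigma x)\le\kappa.$$

Summing over these edges gives

$$\kappa\le Y_1\theta(1+\kappa_0),\qquad Y\theta\kappa_0\le Y_1\kappa,$$

where $Y_1=CZ^C\ge1$ does not depend on $Y$. Fix $Y=2Y_1^2$. Then $\theta\preceq1$ and $\kappa\le2Y_1\theta\preceq1$.

If $Q=\Sigma$, then (15) holds. Otherwise apply Lemma 3. Case (b) gives the two transitions directly. In case (a), either $F\preceq1$ on the states outside $Q$, or $n\preceq F(\sigma^*)\preceq1$. Both imply (15). ∎

## IV. Exponential Tilting of Tree Models

We now turn Lemma 3 into estimates which are uniform over $u\in\mathcal U^\circ$. For a function $\phi$ on $\Sigma$, write $\operatorname{osc}\phi=\max\phi-\min\phi$ and $\bar\mu(\phi)=\sum_\sigma\bar\mu_\sigma\phi(\sigma)$. We use level sets, as in conductance bounds for Markov chains [13].

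*Lemma 6:* If $g=\phi-P\phi$, then

$$\operatorname{osc}\phi\le C\Big(\max|g|+\frac n\nu\,\bar\mu(|g|)\Big).$$

*Proof:* Let $a<a'$ be consecutive values of $\phi$, and let $Q=\{\phi\ge a'\}$. Let $q>0$ be the stationary probability of a step out of $Q$, which equals that of a step into $Q$. By stationarity,

$$-\sum_{\sigma\notin Q}\bar\mu_\sigma g(\sigma)=\sum_{\sigma\in Q}\bar\mu_\sigma g(\sigma)=\Big(\sum_{\sigma\notin Q,\,\sigma'\in Q}-\sum_{\sigma\in Q,\,\sigma'\notin Q}\Big)\bar\mu_\sigma P_{\sigma\sigma'}\phi(\sigma')\ge q(a'-a).$$

Apply Lemma 3 to the stationary flow of mass $1/q$, for which $Z=1$ and $\kappa=3$. In case (a), $Q$ or its complement has probability at most $Cq$, so $a'-a\le C\max|g|$. In case (b), $\nu/n\le Cq$, so $a'-a\le Cn\bar\mu(|g|)/\nu$. Add these bounds over all consecutive values. ∎

Given numbers $\gamma_e>-1$, let $P_\gamma$ be the matrix which gives the edge $\sigma x$ the weight $u_{x|s}(1+\gamma_{sx})$, where $s=c(\sigma)$. Let $\Lambda$ be its Perron–Frobenius eigenvalue and $\phi>0$ its right eigenvector, with $\max\phi=1$. As in the exponential family of Markov chains [10], the stochastic matrix $(P_\gamma)_{\sigma\sigma'}\phi(\sigma')/(\Lambda\phi(\sigma))$ defines a chain $w(u,\gamma)$ in $\bar S$.

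Put $\Omega(u,\gamma)=\Lambda^n/\min\phi$. If $\sigma_0$ and $\sigma_n$ are the first and last states of the string, then

$$p(x^n|u)\prod_e(1+\gamma_e)^{\tau_e}=\Lambda^n\frac{\phi(\sigma_0)}{\phi(\sigma_n)}\,\bar p(x^n|w(u,\gamma))\le\Omega(u,\gamma)\,\bar p(x^n|w(u,\gamma)).\tag{16}$$

*Lemma 7:* There is $c_0=c_0(D,T)>0$ with the following property. If $L=\sum_e\nu_e|\gamma_e|\le c_0\nu$, then both $\Omega(u,\gamma)$ and $E_u\prod_e(1+\gamma_e)^{\tau_e}$ are of the form

$$\exp\Big(\sum_e\nu_e\gamma_e+O\Big(\frac{L+L^2}\nu\Big)\Big).$$

*Proof:* Let $\chi=(P_\gamma-P)\phi$. For every $s$ we have $\sum_xu_{x|s}|\gamma_{sx}|\le L/(n\mu_s)\le L/\nu$. Hence $\max|\chi|\le L/\nu$. Also $|\Lambda-1|\le L/\nu$, because $\Lambda$ lies between the extreme row sums of $P_\gamma$. Moreover,

$$\bar\mu(|\chi|)\le L/n,\qquad(\Lambda-1)\bar\mu(\phi)=\bar\mu(\chi).$$

Thus $g=\phi-P\phi=\chi-(\Lambda-1)\phi$ satisfies $\max|g|\le2L/\nu$ and $\bar\mu(|g|)\le2L/n$. Lemma 6 gives $\phi=1+O(L/\nu)$, and we choose $c_0$ so that $\phi\ge1/2$ and $\Lambda\ge1/2$. Then

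$$n(\Lambda-1)=\frac{n\bar\mu(\chi)}{\bar\mu(\phi)}=\sum_e\nu_e\gamma_e+O(L^2/\nu),$$

and $n\log\Lambda$ differs from this by $O(L^2/n)$. This proves the claim for $\Omega$. The claim for the expectation follows by summing the equality in (16) over $x^n$. ∎

## V. Minimax Strategy for Tree Models

We first recall the result to be improved. It is not used in our proofs.

*Theorem 1 (Takeuchi & Barron [15]):* The minimax regret of $S(T)$ satisfies (1). This value is achieved by combining the Jeffreys mixture over $S(T)$ with two components of vanishing weight: a Dirichlet mixture over $S(T)$, and the Jeffreys mixture over a larger Markov model.

We keep their idea of mixing over a larger model, but we tilt the main component itself. A small shift off a curved exponential family also appears, for predictive densities, in Komaki [6]. Our tilt is chosen to absorb the factor $\Phi$ in (5).

Fix a sufficiently large constant $K_0$, and then a sufficiently large $K_1$, both depending only on $D$ and $T$. Let $\mathcal U_n=\{u\in\mathcal U^\circ:\nu\ge K_0\}$. For $u\in\mathcal U_n$ and $z\in(0,1]^{\mathcal E}$, define $\gamma=\gamma(u,z)$ by

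$$\xi_s=\frac D{2n\mu_s},\qquad\tilde z_e=\max\Big\{z_e,\ 1-\frac{\sqrt\nu}{\nu_e}\Big\},\qquad1+\gamma_{sx}=\tilde z_{sx}\exp(\xi_s).$$

With $H^{\mathcal E}$ the product measure, put

$$M(x^n|u)=\begin{cases}\displaystyle\Pi(u)\exp\Big(D\sum_s\xi_s-\frac d2\Big)\int\Omega(u,\gamma)\,\bar p(x^n|w(u,\gamma))\,H^{\mathcal E}(dz),&u\in\mathcal U_n,\\[2mm]K_1n^{-1}B_n(u)\,\tilde p(x^n|u),&u\in\mathcal U^\circ\setminus\mathcal U_n.\end{cases}$$

Let $\bar\Psi(u)=\sum_{x^n}M(x^n|u)$. The strategy is

$$\bar m_n(x^n)=\frac{\int M(x^n|u)\rho(u)\,du}{\int\bar\Psi(u)\rho(u)\,du}.\tag{17}$$

This is a Bayes mixture over $\bar S$. Its prior is a probability measure which depends on $n$ but not on the initial string.

We compare $\bar\Psi$ with $\Psi(u)=E_u\Phi$. The error is measured by

$$\varepsilon(u)=\frac{\Pi(u)}{1+\nu}+\frac{B_n(u)}n\,1\{u\notin\mathcal U_n\}.$$

Applying (14) to the two rarest transitions gives $\varepsilon\le CB_n/n$. Hence, by (11),

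$$\int\varepsilon\rho\,du=O(n^{-1}\log^2n).\tag{18}$$

*Lemma 8:* For all $u\in\mathcal U^\circ$ and all $x^n$, we have $p(x^n|u)\Phi(x^n)\le M(x^n|u)$. Moreover, both $\Psi(u)$ and $\bar\Psi(u)$ are of the form

$$\Pi(u)\Big(1+\sum_e\psi(\nu_e)\Big)+O(\varepsilon(u)).\tag{19}$$

*Proof:* For $u\notin\mathcal U_n$, the inequality follows from Lemma 5 when $K_1$ is large. Then $\Psi$, $\bar\Psi$ and $\Pi$ are all $O(\varepsilon)$, so (19) holds.

Let $u\in\mathcal U_n$. By (6) and $t\le e^{t-1}$,

$$G(\tau_s)\le(n\mu_s)^{D/2}\exp\big(\xi_s(\tau_s+D)-D/2\big).$$

Also $h(\tau_e)\le\int\tilde z_e^{\,\tau_e}H(dz_e)$. Multiplying these bounds and using (16) gives $p\Phi\le M$. In particular $\Psi\le\bar\Psi$.

Next we evaluate $\bar\Psi$. Put $a=\sum_e\nu_e(1-z_e)$ and $\tilde a=\sum_e\nu_e(1-\tilde z_e)$, so that $\tilde a\le|\mathcal E|\sqrt\nu$. Since $\xi_s=O(1/\nu)$,

$$L=O(1+\tilde a),\qquad\sum_e\nu_e\gamma_e=\frac d2-\tilde a+O\Big(\frac{1+\tilde a}\nu\Big).$$

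For large $K_0$, Lemma 7 applies. It shows that $e^{-d/2}\Omega$ and $e^{-d/2}E_u\prod_e(1+\gamma_e)^{\tau_e}$ are both of the form

$$e^{-\tilde a}\Big(1+O\Big(\frac{(1+\tilde a)^2}\nu\Big)\Big)=e^{-a}+O(1/\nu).\tag{20}$$

In the last step we used that $\tilde z\ne z$ implies $a\ge\tilde a\ge\sqrt\nu$. Integration over $z$ gives

$$\bar\Psi/\Pi=\prod_e(1+\psi(\nu_e))+O(1/\nu).$$

For a lower bound on $\Psi$, put $y_s=\tau_s/(n\mu_s)-1$ and $X=\exp(\frac D2\sum_sy_s)$. We have $E_u[X\prod_ez_e^{\tau_e}]\ge e^{-a}-C/\nu$. When $\tilde z=z$ this follows from (20), and otherwise the right side is negative for large $C$. Hence

$$E_u\Big[X\prod_eh(\tau_e)\Big]\ge\prod_e(1+\psi(\nu_e))-C/\nu.$$

Furthermore, (6) gives

$$\prod_s\frac{G(\tau_s)}{(n\mu_s)^{D/2}}\ge\prod_s\Big(1+y_s-\frac C\nu\Big)_+^{D/2}\ge X-\frac{C}\nu-C\sum_s\big(\cosh(d\,y_s)-1\big).$$

If $\max_s|y_s|\le1/2$, the second inequality is Taylor's formula. Otherwise its right side is negative for large $C$, because $X\le\exp(d\max_s|y_s|/2)$.

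Apply Lemma 7 with $1+\gamma_{sx}=\exp(\pm d/(n\mu_s))$ at one context $s$ and $\gamma=0$ elsewhere. It gives $E_u\cosh(d\,y_s)=1+O(1/\nu)$. Since $h$ is bounded, we conclude that

$$\Psi/\Pi\ge\prod_e(1+\psi(\nu_e))-C/\nu.$$

Finally, a product of two or more of the $\psi(\nu_e)$ contains a factor with $\nu_e\ge\nu$, so it is $O(1/\nu)$ by (7). This proves (19). ∎

## VI. Stochastic Complexity of Tree Models

*Theorem 2:* For every $D\ge1$, every context tree $T$ and every initial string, the minimax regret $r_n$ and the worst case regret $\max_{x^n\in\mathcal X^n}\log(\hat p(x^n)/\bar m_n(x^n))$ of the strategy (17) are both equal to

$$\frac d2\log\frac n{2\pi}+\log V+\frac{\sqrt{2\pi}\,A}{3V\sqrt n}+O\Big(\frac{\log^2n}n\Big),$$

where $V$ and $A>0$ are given by (4).

The remaining step is to integrate the terms $\psi(\nu_e)$ in (19).

*Lemma 9:* For each transition $e$ there is a function $b_e$ on $\mathcal U^\circ$, which vanishes unless $\nu_e<\nu$, such that

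$$\Pi\rho\,\psi(\nu_e)=b_e+O\Big(\frac{\Pi\rho}{1+\nu}\Big),\qquad\int b_e\,du=\frac{\sqrt{2\pi}\,A_e}{3\sqrt n}+O\Big(\frac{\log n}n\Big).$$

*Proof:* Let $e=sx$. We use coordinates $\theta\in(0,1)$ and $u^0\in\mathcal F_e$, where $u_{x|s}=\theta$, $u_{y|s}=(1-\theta)u^0_{y|s}$ for $y\ne x$, and $u=u^0$ at the other contexts. Then

$$\rho(u)\,du=\theta^{-1/2}(1-\theta)^{D/2-1}\rho_e(u^0)\,d\theta\,du^0.$$

For fixed $u^0$, define

$$\eta(\theta)=\min_{ty\ne e}\frac{\mu_tu_{y|t}}{\mu_s}\le1.$$

By Lemma 1, $\eta$ is continuous at $0$. Write $\eta_0=\eta(0)$, $\mu_s^0=\mu_s(u^0)$ and $\Pi^0=\Pi(u^0)$. The definition of $\nu$ gives

$$n\mu_s\eta\le\nu\le n\mu_s\max\{\theta,\eta\}.\tag{21}$$

First we bound derivatives with respect to $\theta$. For a context $t$, let $\phi$ solve $\phi-P\phi=1\{c(\cdot)=t\}-\mu_t$. Lemma 6 and $\nu\le n\mu_t$ give $\operatorname{osc}\phi\le Cn\mu_t/\nu$. Differentiating $\bar\mu P=\bar\mu$ gives $\mu_t'=\bar\mu(P'\phi)$. The rows of $P'$ vanish outside context $s$, and the other rows have sum zero and absolute sum two. Hence $|\mu_t'|\le\mu_s\operatorname{osc}\phi$, and (21) yields

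$$|(\log\mu_t)'|\le C/\eta.\tag{22}$$

For $\theta\le1/2$, each ratio in the definition of $\eta$ therefore has logarithmic derivative $O(1/\eta)$. So $\eta$ is Lipschitz on $[0,1/2]$, with a constant $C_1\ge1$ depending only on $D$ and $T$. Put $\theta_0=\eta_0/(2C_1)$ and define $b_e$ by

$$b_e(u)\,du=1\{\theta<\theta_0\}\,\Pi^0\,\psi(n\mu_s^0\theta)\,\theta^{-1/2}\rho_e(u^0)\,d\theta\,du^0.$$

Suppose that $\theta\ge\theta_0$. Then $\eta\le3C_1\theta$, by the Lipschitz bound if $\theta\le1/2$ and by $\eta\le1$ otherwise. So (21) gives $\nu\le C\nu_e$, and $\psi(\nu_e)=O(1/(1+\nu))$.

Suppose that $\theta<\theta_0$. Then $\theta<\eta_0/2\le\eta\le3\eta_0/2$. Hence $\nu_e<\nu$ and $\theta/\eta=\nu_e/\nu$. Integrating (22), we find that $\Pi/\Pi^0$ and $\mu_s/\mu_s^0$ are $\exp(O(\nu_e/\nu))$. So is $1-\theta$. By (7),

$$|\Pi\rho\,\psi(\nu_e)-b_e|\le C\,\Pi\rho\,\frac{\nu_e}{\nu(1+\nu_e)}\le\frac{C\,\Pi\rho}{1+\nu}.$$

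This proves the first assertion.

If the integral of $b_e$ in $\theta$ is extended to $(0,\infty)$, then (7) gives exactly $\sqrt{2\pi}A_e/(3\sqrt n)$. By (7) again, the part added is at most

$$\frac C{\sqrt n}\int_{\mathcal F_e}\frac{\Pi^0}{\sqrt{\mu_s^0(1+n\mu_s^0\eta_0)}}\,\rho_e\,du^0.\tag{23}$$

To bound it, apply (14) to $e$ and a transition attaining $\eta$. Divide by $n$, let $n\to\infty$, and then let $\theta\to0$. The result is

$$\Pi^0\le C\mu_s^0\sqrt{\eta_0}\sum_{e'\ne e}(u^0_{e'})^{-1/2}.$$

The fraction inside the integral in (23) is also at most one. It is therefore bounded by $Cn^{-1/2}\sum_{e'\ne e}(u^0_{e'}+1/n)^{-1/2}$. Integrating as in (11) shows that (23) is $O(n^{-1}\log n)$. ∎

*Proof of Theorem 2:* By (3), (5) and the inequality in Lemma 8,

$$\frac d2\log\frac n{2\pi}+\log\int\Psi\rho\,du=r_n\le\max_{x^n}\log\frac{\hat p(x^n)}{\bar m_n(x^n)}\le\frac d2\log\frac n{2\pi}+\log\int\bar\Psi\rho\,du.$$

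By (18), (19) and Lemma 9, both integrals equal

$$V+\frac{\sqrt{2\pi}\,A}{3\sqrt n}+O\Big(\frac{\log^2n}n\Big).$$

Taking logarithms completes the proof. ∎

The next theorem shows that the order of the remainder is attained.

*Theorem 3:* For binary first order Markov chains ($D=1$, $T=\{\lambda\}$),

$$r_n=\log\frac n{2\pi}+\log V+\frac{\sqrt{2\pi}\,A}{3V\sqrt n}+\frac{\log^2n}{12Vn}+O\Big(\frac{\log n}n\Big).$$

*Proof:* By symmetry we may take $x_0=0$. Put $\alpha=u_{1|0}$, $\beta=u_{0|1}$ and $\delta=\alpha+\beta$. Then

$$\mu_1=\frac\alpha\delta,\qquad\Pi\rho=\frac1{\delta\sqrt{(1-\alpha)(1-\beta)}},\qquad\nu_{01}=\nu_{10}=\frac{n\alpha\beta}\delta.$$

Let $R=n(\Psi\rho-\Pi\rho-\sum_eb_e)$. By Lemma 9, it suffices to show that $\int R\,du=\frac1{12}\log^2n+O(\log n)$. Let $\mathcal Q$ be the square $K/n\le\alpha,\beta\le1/K$, for a large constant $K$.

Outside $\mathcal Q$ we use $R=O(n\varepsilon\rho)$, which follows from Lemmas 8 and 9. Consider the term $n\Pi\rho/(1+\nu)$, and assume by symmetry that $\alpha\le\beta$.

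- If $\alpha\le1/2$, then $\nu=n\alpha\beta/\delta\ge n\alpha/2$. The term is at most $C/(\beta\sqrt{1-\beta}\,(\alpha+1/n))$. Its integral over the part where $\alpha<K/n$ or $\beta>1/K$ is $O(\log n)$.
- If $\alpha>1/2$, then $\nu\ge n(1-\alpha)/4$. Integration over $\beta\in[\alpha,1]$ leaves at most $C/(1-\alpha+1/n)$, whose integral is $O(\log n)$.

These bounds on $\nu$ also show that any $u\notin\mathcal U_n$ has a coordinate below $4K_0/n$. On that set one of the two logarithmic factors in (11) becomes $O(1)$. Hence the integral of $|R|$ outside $\mathcal Q$ is $O(\log n)$.

On $\mathcal Q$ we have $\nu=n\alpha\beta/\delta\ge K/2$ and $\nu_e\ge\nu$ for all $e$. So every $b_e$ vanishes. Lemma 7, with $1+\gamma_e=\exp(\pm\sqrt\nu/\nu_e)$ for a single $e$, gives

$$E_u\exp\big(\pm\sqrt\nu\,(\tau_e/\nu_e-1)\big)\le C.$$

Thus each $\tau_e/\nu_e$ has bounded moments of any fixed order. Also, outside an event of probability $O(\exp(-\nu^{1/10}))$, we have $|\tau_e/\nu_e-1|\le\nu^{-2/5}$ for all $e$. In that case we apply Stirling's formula, noting that $1/\nu_{00}$ and $1/\nu_{11}$ are $O(\delta/\nu)$. With $y_s=\tau_s/(n\mu_s)-1$ as before,

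$$\frac\Phi\Pi=1+\frac{y_0+y_1}2-\frac{(y_1-y_0)^2}8+\frac1{12\nu}+O\Big(\frac\delta\nu+\nu^{-6/5}\Big).\tag{24}$$

By (6) and the Cauchy–Schwarz inequality, the exceptional event contributes $O(\nu^{-2})$ to the expectation of either side.

Let $\Delta=\sum_{i=0}^{n-1}(x_i-\mu_1)$. Then $y_1-y_0=\delta\Delta/\nu$ and $y_0+y_1=(\mu_0-\mu_1)\delta\Delta/\nu$. For $i\le j$,

$$E_u(x_i-\mu_1)=-\mu_1(1-\delta)^i,\qquad E_u(x_i-\mu_1)(x_j-\mu_1)=(1-\delta)^{j-i}\big(\mu_0\mu_1+O((1-\delta)^i)\big).$$

Summing gives $\delta E_u\Delta=-\mu_1+O(e^{-\nu})$ and $\delta^2E_u\Delta^2=(2-\delta)\nu+O(1)$. Taking expectations in (24), we obtain on $\mathcal Q$

$$R=\frac1{\alpha\beta}\Big(\frac{\mu_1(\mu_1-\mu_0)}2-\frac16+O(\delta+\nu^{-1/5})\Big).$$

Averaging over the exchange of $\alpha$ and $\beta$ turns the first two terms in parentheses into $1/12-\mu_0\mu_1$. Under the measure $d\alpha\,d\beta/(\alpha\beta)$, the square $\mathcal Q$ has mass $\log^2n+O(\log n)$, while each of $\mu_0\mu_1$, $\delta$ and $\nu^{-1/5}$ has integral $O(\log n)$. This proves the claim. ∎

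## VII. Discussion

Theorem 2 can be written as

$$\sum_{x^n}\hat p(x^n)=\Big(\frac n{2\pi}\Big)^{d/2}V+\frac13\Big(\frac n{2\pi}\Big)^{(d-1)/2}A+O\big(n^{d/2-1}\log^2n\big).$$

Since $A>0$, the error in (1) is of exact order $n^{-1/2}$ for every tree model, including Markov chains of every order. The initial string affects only the remainder. A face on which some context has stationary probability zero contributes nothing to $A$.

For memoryless sources on $m$ letters, $V=\pi^{m/2}/\Gamma(m/2)$ and $A=m\pi^{(m-1)/2}/\Gamma((m-1)/2)$. The term of order $n^{-1/2}$ in (2) then agrees with the one in [14].

For binary first order chains, $V\approx3.664$ is four times Catalan's constant, and $A=2\int_0^1(t-t^3)^{-1/2}dt\approx5.244$. The new term is about $1.196/\sqrt n$. The following term, of order $n^{-1}\log^2n$, comes from the slowly mixing chains near $\alpha=\beta=0$.

Our constants are for a fixed tree, and we have not tracked their growth with $T$. Theorem 3 concerns the remainder in (2), and it does not say that the gap between (17) and the NML is the least possible. The NML can in some cases be represented exactly by a signed mixture [1]. We do not know the smallest gap attainable by a nonnegative prior on $\bar S$.
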